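# Cross-Validated Stopping of the Deconfounded Bregman Path: Exact Thresholds and a Critical Number of Folds in Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

After spectral deconfounding, a Bregman solution path can identify causal features if it is stopped at the right time. Existing guarantees use a stopping time that depends on unknown parameters. Practice uses $K$-fold cross-validation, a classical example of an inconsistent model selector. We determine the exact first-order performance of this rule. We assume a Gaussian model with dense confounding, isotropic idiosyncratic noise, $n\lesssim p\le\mathrm{poly}(n)$, and sparsity $s$ polynomially below $\sqrt n$. The path is the Bregman inverse scale space or the refitted Lasso. Training and held-out rows are trimmed separately, and $K=n^{o(1)}$. When $K=o(\log p)$, the sharp threshold on the smallest coefficient for exact selection is
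$$\frac{\sigma}{\sqrt n}\Big\{\sqrt{2\log s}+\sqrt{2\log p+\tfrac{2}{K-1}\log(p/s)}\Big\}.$$
In the same range, the worst-case squared error is asymptotically $\frac K{K-1}\,2\sigma^2s\log(p/s)/n$. When $K\gtrsim\log p$, selection is inconsistent however strong the signal is. Hence, for $1\ll K\ll\log p$, cross-validation attains the optimal selection and estimation constants of the unconfounded problem at once. No other choice of $K=n^{o(1)}$ does so.

## 1 Introduction

Finding the few covariates that cause a response is difficult when hidden variables influence both. Under *dense confounding*, the hidden variables leave a few large singular values in the design. The Trim transformation caps these values and removes most of the bias (Ćevid et al., 2020). Anonymous (2026) showed that Trim also restores the irrepresentable condition. They deduced that a Bregman path on the trimmed data selects the causal features and avoids the shrinkage bias of the Lasso.

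That guarantee holds at a stopping time that involves the noise level, the confounding strength and unspecified constants. The method as implemented stops by cross-validation, and there are three reasons to doubt this step. In fixed dimension, $K$-fold cross-validation overselects (Shao, 1993; Zhang, 1993). Tuning the Lasso for prediction need not select the true model (Leng et al., 2006). Under confounding, the best predictor is not even the causal vector. We therefore ask: *Does cross-validation stop the deconfounded Bregman path at the causal model, and at what cost?*

We answer this for the Gaussian, isotropic, densely confounded model of Assumption 3.1, in which $s$ is polynomially below $\sqrt n$. We use the inverse scale space form of the path and $K=n^{o(1)}$ folds, with training and held-out rows trimmed separately. The main observation is that an unbiased path gains nothing by running past the true model. If $K=o(\log p)$ and the signals are large enough for exact selection, the validation curve is comparable to the *number of selection errors* on the training paths.

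Our contributions are as follows.

- For $K=o(\log p)$, we find the exact signal threshold for cross-validated selection (Theorem 4.2). The confounding strength does not enter it.
- In the same range, we find the exact worst-case estimation error, with no beta-min condition (Theorem 4.4).
- We show that $\log p$ is the critical number of folds (Theorem 4.5). Cross-validation matches both unconfounded benchmarks if and only if $K\to\infty$ and $K=o(\log p)$ (Corollary 4.6).

**Notations.** Limits are taken as $n\to\infty$, along arbitrary sequences of models that satisfy the assumptions. "Whp" means with probability tending to one. We write $\lambda_i(A)$ for the $i$th largest singular value of $A$, $\|A\|_{\max}$ for its largest absolute entry, and $\|\cdot\|$ for the Euclidean or spectral norm. The constants $c,C>0$ may change between occurrences, and $\lesssim$ hides such a constant.

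## 2 Related Works

**Spectral Deconfounding Methods.** Ćevid et al. (2020) and Guo et al. (2022) analyze Trim with theoretically chosen penalties. Wang & Shah (2025) motivate cross-validation by a prediction bound and support it empirically. Nava et al. (2026) extend spectral deconfounding to boosting. The closest work is Anonymous (2026). For $p\asymp n$, $q$ confounders with effect $\phi$, and an oracle stopping time, they prove sign consistency when $\beta^*_{\min}\gtrsim(\sigma+\|\phi\|)\sqrt{qs\log s/n}$, among other conditions. Their error rate is $(1+\|\phi\|)\sqrt{s\log s/n}$. Their analysis builds on Osher et al. (2016) and allows a finite damping factor, which ours does not.

**Cross-Validation for Variable Selection.** Shao (1993) obtains consistency by letting the training fraction vanish, and Feng & Yu (2019) develop this approach in high dimensions. Yang (2007) shows that smaller validation sets suffice to compare two procedures when one converges more slowly than $n^{-1/2}$. That principle underlies our heuristic in Section 3. Chetverikov et al. (2021) prove nearly optimal rates for the cross-validated Lasso. Meinshausen (2007) proposes relaxing the Lasso's shrinkage to reconcile prediction with selection. Breiman & Spector (1992) found in simulations that five or ten folds select submodels better than leave-one-out. Theorem 4.5 proves an effect of this kind.

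**Optimal Constants.** For an unconfounded isotropic Gaussian design, the first-order boundary for exact selection and the minimax squared error are
$$\beta_\infty=\frac\sigma{\sqrt n}\big(\sqrt{2\log s}+\sqrt{2\log p}\big),\qquad R_\infty=\frac{2\sigma^2s\log(p/s)}n.\tag{1}$$
See Genovese et al. (2012) and Ji & Jin (2012) for the first, and Su & Candès (2016) for the second. Those works attain the constants with specially calibrated procedures. We use (1) only as a benchmark.

## 3 Preliminaries, Background, and Motivation

**Formulation.** We observe $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$ from
$$y=X\beta^*+U\phi+e,\qquad X=U\Psi^\top+E,\tag{2}$$
where $U\in\mathbb R^{n\times q}$ is hidden. Let $S=\operatorname{supp}\beta^*$, $T=S^c$, $s=|S|\ge1$ and $\beta^*_{\min}=\min_{j\in S}|\beta_j^*|$.

**Dense Confounding and Trim Transformation.** For a set $I$ of rows, let $\lambda_i$ and $w_i$ be the singular values and left singular vectors of $X_I$. Trimming $m$ directions gives $(\widetilde X_I,\widetilde y_I)=(PX_I,Py_I)$, where
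$$P=\mathrm{Id}-\sum_{i\le m}(1-\lambda_{m+1}/\lambda_i)\,w_iw_i^\top.$$
The trimmed loss is $\ell_I(\beta)=\|\widetilde y_I-\widetilde X_I\beta\|^2/|I|$.

**Assumption 3.1.** The constants $\sigma>0$, $C_0\ge1$ and $\epsilon\in(0,1)$ are fixed.

1. $U$, $E$ and $e/\sigma$ have independent $N(0,1)$ entries, and $\Psi,\phi,\beta^*$ are deterministic.
2. $n/C_0\le p\le n^{C_0}$ and $\|\phi\|\le C_0$. All $q$ singular values of $\Psi$ lie in $[\sqrt p/C_0,\,C_0\sqrt p]$.
3. $m\ge q$ and $s^2+s(m+h)\le n^{1-\epsilon}$, where $h=\max_j\|\Psi_{j,\cdot}\|^2$.

The unconfounded case $q=0$ is included.

**Bregman Inverse Scale Space.** The path $\beta^I_t$ solves
$$\dot\rho_t=-\tfrac12\nabla\ell_I(\beta_t),\qquad\rho_t\in\partial\|\beta_t\|_1,\qquad\rho_0=\beta_0=0.\tag{3}$$
It is the limit of linearized Bregman iteration as the damping factor grows and the step size vanishes. Our results also hold for the *refitted Lasso*. This is least squares on the support of the minimizer of $\ell_I(\beta)/2+\|\beta\|_1/t$. For either path we take solutions with at most $|I|$ nonzero entries.

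**Motivations.** The following heuristic suggests the role of $\log p$. The first spurious feature enters with a coefficient of order
$$\lambda_0=\sigma\sqrt{2\log p/n}.$$
It raises the expected held-out loss by order $\lambda_0^2$. On $n/K$ held-out rows, this increase is measured with error of order $\lambda_0\sigma\sqrt{K/n}$. It is therefore visible when $K\ll\log p$. A proof must also handle the dependence between folds, the late part of the path, and the transfer of the stopping time to the full sample.

## 4 Methodology

Split the rows into $K\ge2$ folds $I_1,\dots,I_K$ of equal size, with $K=n^{o(1)}$. Let $\mathcal T\subset(0,\infty)$ be any deterministic grid that contains $\{1,\dots,n\}$ and has at most $n^{C_0}$ points. Define
$$\mathrm{CV}(t)=\frac1K\sum_{k=1}^K\ell_{I_k}\big(\beta_t^{I_k^c}\big),\qquad\widehat t=\max\,\operatorname*{argmin}_{t\in\mathcal T}\mathrm{CV}(t),\qquad\widehat\beta=\beta_{\widehat t}^{\{1,\dots,n\}}.\tag{4}$$
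Each training set and each held-out fold has its own Trim transformation, and ties go to the latest time. Apart from the choice of $m$, the procedure uses no information about $\sigma,\phi,\Psi,q$ or $s$. Assumption 3.1 is in force throughout.

### 4.1 The Validation Curve Counts Selection Errors

Index the paths by the *level* $u=1/(t\lambda_0)$, and let $\widehat u$ correspond to $\widehat t$. The *oracle* of a row set is trimmed least squares on $S$. Let $\mathrm{CV}_{\rm or}$ be the criterion in (4) evaluated at the training oracles, and put
$$V(u)=\{\mathrm{CV}(t)-\mathrm{CV}_{\rm or}\}/\lambda_0^2.$$
Let $H(u)$ be the number of false positives plus false negatives at level $u$, averaged over the $K$ training paths.

**Proposition 4.1.** *Let $K=o(\log p)$ and $\beta^*_{\min}\ge(1-o(1))\beta_\infty$. There is a deterministic $u_0\in[2/3,3/2]$ such that $\widehat u\ge u_0$ whp and, uniformly over $u\ge u_0$,*
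$$\tfrac13H(u)-o_p(1)\le V(u)\le C(1+u^2)H(u)+o_p(1).$$

The proof is in Appendix A. The remainder is $o_p(1)$ rather than $o_p(s)$, so the curve detects a single wrong feature even when $s$ grows polynomially.

### 4.2 Exact Selection and Estimation

Define
$$\beta_K=\frac\sigma{\sqrt n}\Big\{\sqrt{2\log s}+\sqrt{2\log p+\tfrac2{K-1}\log(p/s)}\Big\}.$$

**Theorem 4.2 (Selection threshold).** *Let $K=o(\log p)$ and fix $\gamma\in(0,1)$.*

1. *If $\beta^*_{\min}\ge(1+\gamma)\beta_K$, then whp $\operatorname{sign}\widehat\beta=\operatorname{sign}\beta^*$ and $\widehat\beta$ equals the oracle. Moreover, there is $g\sim N(0,I_s)$ such that $\|\sqrt n(\widehat\beta_S-\beta^*_S)/\sigma-g\|_\infty\to_p0$.*
2. *If $|\beta^*_j|=(1-\gamma)\beta_K$ for all $j\in S$, then $\mathbb P(\operatorname{supp}\widehat\beta=S)\to0$.*

The proof is in Appendix B.1. Part 1 gives $\|\widehat\beta-\beta^*\|=O_p(\sigma\sqrt{s/n})$, with no logarithmic factor.

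**Remark 4.3.** For equal signals, a training path passes through the true model only above the threshold $\sqrt{K/(K-1)}\,\beta_\infty$. If $K$ is fixed and $s$ grows polynomially, $\beta_K$ is smaller by a constant factor. Between the two thresholds, no training path contains the true model, yet the cross-validated estimator selects it exactly.

**Theorem 4.4 (Estimation without a beta-min condition).** *Let $K=o(\log p)$. For any $\beta^*$ with $s$ nonzero entries, $\widehat\beta$ has $o_p(s)$ false positives and*
$$\|\widehat\beta-\beta^*\|^2\le(1+o_p(1))\,\frac K{K-1}\,R_\infty.$$
*The constant is exact. For each $\gamma\in(0,1)$, some sequence of $\beta^*$ has squared error at least $\{(1-\gamma)^2-o_p(1)\}\frac K{K-1}R_\infty$.*

The proof is in Appendix B.2.

### 4.3 The Critical Number of Folds

Both constants improve as $K$ grows, but this cannot continue indefinitely.

**Theorem 4.5 (Too many folds).** *Let $\beta^*_{\min}\ge(1+\gamma)\beta_\infty$ for a fixed $\gamma>0$. If $\liminf K/\log p>0$, then*
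$$\liminf\ \mathbb P(\operatorname{supp}\widehat\beta\ne S)>0.$$
*If $K/\log p\to\infty$, this probability tends to one.*

The proof is in Appendix B.3. The failure comes from the stopping rule, since whp the full path does pass through the true model. With many folds, one spurious feature enters almost all training paths together and is then rewarded by the held-out rows.

**Corollary 4.6.** *Among choices $K=n^{o(1)}$, the following are equivalent.*

1. *For every fixed $\gamma>0$, $\widehat\beta$ is sign consistent whenever $\beta^*_{\min}\ge(1+\gamma)\beta_\infty$.*
2. *$K\to\infty$ and $K=o(\log p)$.*

*In that case, $\|\widehat\beta-\beta^*\|^2\le(1+o_p(1))R_\infty$ for every $\beta^*$ with $s$ nonzero entries.*

*Proof.* Under 2 we have $\beta_K/\beta_\infty\to1$, so Theorems 4.2 and 4.4 apply. If 2 fails, then along a subsequence either $K$ is constant or $K\gtrsim\log p$. In the first case $\beta_K\ge(1+c)\beta_\infty$, and Theorem 4.2(2) contradicts 1. In the second case Theorem 4.5 does. ∎

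## 5 Conclusions and Discussions

In the model studied here, the oracle stopping time of the deconfounded Bregman path can be replaced by cross-validation. A fixed number of folds has an explicit cost, a slowly growing number has none, and order $\log p$ folds destroy selection consistency.

The results are asymptotic, and we report no experiments. They do not cover correlated or non-Gaussian idiosyncratic noise, sparsity beyond $\sqrt n$, or a finite damping factor. They also do not cover leave-one-out validation or trimming the whole sample before splitting it.

## A The Validation Curve

### A.1 Reduction to Gaussian Scores

Put $L=\log p$ and $\nu=1-1/K$. By passing to subsequences, we may assume that $\log s/L\to\vartheta\in[0,1/2]$ and that $K$ is either fixed or tends to infinity. We measure responses and coefficients in units of $\lambda_0$, and write $a=\beta^*/\lambda_0$ and $a_{\min}=\beta^*_{\min}/\lambda_0$.

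The vectors $g_k=E_{I_k}^\top e_{I_k}/\|e_{I_k}\|$ are independent $N(0,I_p)$. Define held-out, training and full-sample scores by
$$x_{jk}=a_j+\sqrt{\tfrac K{2L}}\,g_{kj},\qquad z_{jk}=\frac1{K-1}\sum_{l\ne k}x_{jl},\qquad z_j=\frac1K\sum_lx_{jl}.$$
They have mean $a_j$, and their variances are $K/(2L)$, $1/(2\nu L)$ and $1/(2L)$. Whp, for all $j$ and $k$,
$$|z_{jk}-a_j|\le2,\qquad|z_j-a_j|\le2,\qquad|x_{jk}-a_j|\le2\sqrt K.$$
The deviations $d_{jk}=z_{jk}-z_j$ are independent of $(z_j)_j$ and satisfy
$$\sum_kd_{jk}=0,\qquad x_{jk}=z_j-(K-1)d_{jk},\qquad\operatorname{Var}d_{jk}=\frac1{2L(K-1)}.\tag{5}$$

Set $N_0=sn^{\epsilon/8}$ and $\delta=n^{-\epsilon/4}$. Define $u_0$ by $|T|\,\mathbb P(|z_{j1}|>u_0)=N_0$ for $j\in T$. Then
$$1-\nu u_0^2=\log N_0/L+o(1).$$
Since $N_0\le\sqrt n$, we have $u_0\in[2/3,3/2]$ for large $n$.

Every level in $[1/2,C\sqrt K]$ is within $o(\delta)$ of a grid level. This rounding affects none of the estimates below, so we suppress it.

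The *cost* of an error on feature $j$ in fold $k$ is
$$\omega_{jk}=\begin{cases}z_{jk}(z_{jk}-2x_{jk}),&j\in T,\\ z_{jk}(2x_{jk}-z_{jk}),&j\in S.\end{cases}$$

**Lemma A.1.** *For any $K=n^{o(1)}$, the following hold whp, uniformly over $k$ and $u\ge u_0$.*

*(a) Training path $k$ is least squares on a set $\mathcal A_k(u)$ that grows as $u$ decreases, and*
$$\{j:|z_{jk}|>(1+\delta)u\}\subseteq\mathcal A_k(u)\subseteq\{j:|z_{jk}|\ge(1-\delta)u\}.$$
*The same holds for the full path $\beta(u)$, with scores $z_j$ and a set $\mathcal A(u)$.*

*(b) With $\mathcal E_k(u)=\mathcal A_k(u)\triangle S$,*
$$V(u)=\frac1K\sum_k\sum_{j\in\mathcal E_k(u)}\{\omega_{jk}+O(\delta)(1+z_{jk}^2)\}.$$

*(c) The full-sample oracle $\beta^{\rm or}$ satisfies $\beta^{\rm or}_j=z_j+O(\delta)$ on $S$, and*
$$\|\beta(u)-\beta^{\rm or}\|^2=\sum_{j\in\mathcal A(u)\triangle S}\{z_j^2+O(\delta)(1+z_j^2)\}.$$

*(d) $u_0\le\widehat u\le C\sqrt K$.*

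The proof is in Appendix C.

### A.2 Proof of Proposition 4.1

Put $\bar\omega_{jk}=z_{jk}^2$ for $j\in T$ and $\bar\omega_{jk}=a_j^2-(z_{jk}-a_j)^2$ for $j\in S$. Then
$$\omega_{jk}-\bar\omega_{jk}=\mp2z_{jk}(x_{jk}-a_j).$$

Fix $k$ and condition on a training set for which Lemma A.1(a) holds. The sets $\mathcal E_k(u)\cap T$ form a chain, and so do the sets $\mathcal E_k(u)\cap S$. Along either chain, $M=\sum_jz_{jk}(x_{jk}-a_j)$ is a Gaussian martingale. Its variance is $\eta^2Q/2$, where $Q=\sum_jz_{jk}^2$ and $\eta=\sqrt{K/L}\to0$. The exponential maximal inequality gives
$$\mathbb P\{\sup(|M|-\eta Q)>r\}\le2e^{-4r/\eta}.$$
The positive part of the supremum thus has mean $O(\eta)$. We average over $k$ and apply Markov's inequality, which needs no independence between folds. Uniformly over $u\ge u_0$,
$$V(u)=\frac1K\sum_k\sum_{j\in\mathcal E_k(u)}\{\bar\omega_{jk}+o(1)(1+z_{jk}^2)\}+o_p(1).\tag{6}$$

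A false positive has $0.4\le\bar\omega_{jk}\le4$. Under the beta-min condition, $a_{\min}\ge1+\sqrt\vartheta-o(1)$. Also,
$$\max_{j\in S,\,k}|z_{jk}-a_j|\le\sqrt{2\vartheta}+o_p(1),$$
which is at most $\frac23a_{\min}$ whp. A false negative therefore has $\frac59a_j^2\le\bar\omega_{jk}\le a_j^2\le Cu^2$ and $1+z_{jk}^2\le Ca_j^2$. Substituting in (6) and using Lemma A.1(d) proves the proposition. ∎

Formula (6) does not need the beta-min condition. Define
$$F(u)=\frac1K\sum_k|\mathcal A_k(u)\cap T|,\qquad W(u)=\frac1K\sum_k\sum_{j\in S\setminus\mathcal A_k(u)}a_j^2.$$
By Markov's inequality,
$$\frac1K\sum_k\sum_{j\in S}(z_{jk}-a_j)^2=o_p(s),\qquad\sum_{j\in S}(z_j-a_j)^2=o_p(s).\tag{7}$$
Hence, for $K=o(L)$ and any $\beta^*$, uniformly over $u\ge u_0$,
$$(1-o(1))W+\tfrac13F-o_p(s)\le V\le(1+o(1))W+CF+o_p(s).\tag{8}$$

### A.3 From the Folds to the Full Sample

Let $c_0=1/K$ if $K$ is fixed, and $c_0=1/4$ if $K\to\infty$. Call feature $j$ *regular* if all three of the following hold:

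- $\max_k|d_{jk}|\le1/2$;
- at least $c_0K$ of the $d_{jk}$ exceed $\sqrt\delta$;
- at least $c_0K$ of the $d_{jk}$ are below $-\sqrt\delta$.

**Lemma A.2.** *Regularity is independent of $(z_j)_j$, and each $j$ fails to be regular with probability $o(1/K)$. On the event of Lemma A.1, a regular $j$ has the following properties.*

1. *If $|z_j|\ge(1-\delta)\widehat u$, then $j\in\mathcal A_k(\widehat u)$ for at least $c_0K$ folds.*
2. *If $|z_j|\le(1+\delta)\widehat u$, then $j\notin\mathcal A_k(\widehat u)$ for at least $c_0K$ folds.*

*Proof.* The $d_{jk}$ are the centered variables $g_{kj}-K^{-1}\sum_lg_{lj}$, multiplied by a factor of magnitude $n^{-o(1)}\gg\sqrt\delta$. For fixed $K$, the centered variables sum to zero and are almost surely nonzero, so the two counting conditions hold whp. For $K\to\infty$, Gaussian and binomial tail bounds show that these conditions fail with probability $O(e^{-cK})$. The first condition fails with probability at most $2Ke^{-cLK}$.

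For property 1, take the folds with $\operatorname{sign}(z_j)d_{jk}>\sqrt\delta$. There $|z_{jk}|>|z_j|+\sqrt\delta$. For property 2, take the folds with $\operatorname{sign}(z_j)d_{jk}<-\sqrt\delta$. There $|z_{jk}|\le\max(|z_j|-\sqrt\delta,1/2)$. Since $\widehat u\ge2/3$ and $\delta\widehat u=o(\sqrt\delta)$, Lemma A.1(a) gives both properties. ∎

## B Proofs of the Main Theorems

### B.1 Proof of Theorem 4.2

Let $u_K=\sqrt{1+(1-\vartheta)/(K-1)}$ for fixed $K$, and $u_K=1$ if $K\to\infty$. Then $\beta_K/\lambda_0\to u_K+\sqrt\vartheta$. For fixed $K$,
$$1-\nu u_K^2=\vartheta/K,\qquad u_0\le u_K-c.\tag{9}$$

Consider a bounded level $u\ge u_0$. By Lemma A.1(a), the error counts in one fold lie between counts of independent Gaussian events. Their means are
$$p^{1-\nu u^2+o(1)}\ \text{ (false positives)},\qquad\text{at most }\ p^{\vartheta-\nu(a_{\min}-u)_+^2+o(1)}\ \text{ (false negatives)}.\tag{10}$$
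We bound these counts from above by Markov's inequality. When their means diverge, we bound them from below by Chebyshev's inequality.

For part 1, decrease $\gamma$ so that $\gamma\le0.1$ and $a_{\min}\ge u_K+\sqrt\vartheta+\gamma$.

**Step I. An error-free level suffices.** Suppose that whp $H=0$ at some grid level above $u_0$. Then $V(\widehat u)\le0$, so $H(\widehat u)=o_p(1)$ by Proposition 4.1.

Let $j^+$ maximize $|z_j|$ over $T$, and let $j^-$ minimize it over $S$. By independence, both are regular whp. A false positive in $\widehat\beta$ implies $|z_{j^+}|\ge(1-\delta)\widehat u$. A false negative implies $|z_{j^-}|\le(1+\delta)\widehat u$. In either case Lemma A.2 gives $H(\widehat u)\ge c_0$. Hence $\mathcal A(\widehat u)=S$ whp.

By (10), the level $1+\gamma/2$ is error-free whp if $K\to\infty$, and the level $2$ is error-free whp if $a_{\min}>4$. It remains to treat fixed $K$ and $a_{\min}\le4$. Let $\zeta>0$ be a sufficiently small constant.

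**Step II. No false positives.** By (9) and (10), $H(u_K)\le p^{\vartheta/K+o(1)}$ whp. For every $u\in[u_0,u_K-\zeta]$, we have
$$H(u)\ge F(u_K-\zeta)\ge p^{\vartheta/K+c\zeta}\quad\text{whp}.$$
Proposition 4.1 gives $\widehat u>u_K-\zeta>1+\zeta$. Since $\max_T|z_j|\to_p1$, the full path has no false positive at $\widehat u$.

**Step III. No false negatives.** The signals may have different sizes, so we choose a level adapted to them. Define $\bar u$ by
$$\sum_{j\in S}p^{-(|a_j|-\bar u)_+^2}=p^{-\zeta^2}.$$
A union bound gives $\min_S|z_j|>\bar u$ whp. Put $r_j=|a_j|-\bar u$ and $r=\min_Sr_j$. The definition of $\bar u$ forces $\zeta\le r\le\sqrt\vartheta+2\zeta$.

The function $x\mapsto\nu(a_{\min}-x)^2+x^2/K$ decreases on $[0,\sqrt\vartheta+2\zeta]$, because $\nu\ge1/K$ and $a_{\min}-x\ge1>x$ there. For $\zeta\le\gamma/4$, equation (9) then gives
$$\nu\bar u^2+r^2/K\ge\nu(u_K+\gamma/2)^2+\vartheta/K\ge1+\gamma/2.\tag{11}$$

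Let $\Lambda=\sum_{j\in S}\mathbb P(|z_{j1}|\le\bar u-2\zeta)$. The features with $r_j>2$ contribute at most $p^{-3}$ to the sum that defines $\bar u$. Therefore
$$\Lambda\ge p^{-o(1)}\sum_{r_j\le2}p^{-\nu(r_j+2\zeta)^2}\ge p^{r^2/K-C\zeta}.\tag{12}$$

Now consider the level $u_1=\bar u-3\zeta\ge u_0$. By (10)–(12), its mean number of false positives is at most $p^{-\gamma/4}\Lambda$. Applying Lemma D.3(1) to each signal shows that its mean number of false negatives is at most $p^{-c\zeta^2}\Lambda$. The total mean is thus at most $p^{-2c_1}\Lambda$, for some $c_1>0$. Along a subsequence, one of two cases holds.

- If $\Lambda\le p^{c_1}$, then $u_1$ is error-free whp, and Step I applies.
- If $\Lambda>p^{c_1}$, then whp $H(u)\ge\Lambda/(2K)$ for all $u\ge\bar u-\zeta$, while $H(u_1)=o_p(\Lambda)$. Proposition 4.1 gives $\widehat u<\bar u-\zeta$, so the full path misses no signal.

Thus $\widehat\beta$ is the oracle whp. The signs and the Gaussian approximation follow from Lemma A.1(c), with $g=\sqrt{2L}(z_S-a_S)$.

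**Step IV. The converse.** Let the common value of $|a_j|$ on $S$ tend to $a_\circ<u_K+\sqrt\vartheta$.

Suppose first that $a_\circ<1+\sqrt\vartheta$. Then whp $\min_S|z_j|<1-c$, while $\max_T|z_j|\to_p1$. So $\mathcal A(u)\ne S$ for all $u\ge u_0$, and Lemma A.1(d) finishes this case.

Otherwise $K$ is fixed and Proposition 4.1 applies. Put $u'=a_\circ-\sqrt\vartheta+\zeta$, with $\zeta$ small. Since $\min_S|z_j|\to_pa_\circ-\sqrt\vartheta$, exact selection requires $\widehat u\le u'$. This is excluded whp if $u'<u_0$, so suppose $u'\ge u_0$.

For all $u\in[u_0,u']$, whp $H(u)\ge p^{1-\nu u'^2-o(1)}$. By (9), this exponent exceeds $\vartheta/K$ by an amount that stays positive as $\zeta\downarrow0$. On the other hand, (10) gives whp
$$H(u'+\zeta)\le p^{1-\nu(u'+\zeta)^2+o(1)}+p^{\vartheta/K+4\zeta+o(1)}.$$
For small $\zeta$, this is smaller by a power of $p$. Hence $\widehat u>u'$ whp. ∎

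The claim about training paths in Remark 4.3 follows from the first case of Step IV, with $z_{jk}$ in place of $z_j$. Levels below $u_0$ are excluded by (15) below. There the training loss is lower than that of the oracle, which improves on $\ell(a)$ by only $O(s)$.

### B.2 Proof of Theorem 4.4

Let $u_s=\sqrt{\log(p/s)/(\nu L)}$, so that $s\lambda_0^2u_s^2=R_\infty/\nu$. Fix $\zeta>0$ and put $u_1=u_s+\zeta$. Then $F(u_1)=o_p(s)$, and (7) gives $W(u_1)\le Cs$ whp. Since $V(\widehat u)\le V(u_1)$, inequality (8) yields
$$W(\widehat u)+\tfrac13F(\widehat u)\le W(u_1)+o_p(s).\tag{13}$$

**False positives.** Define $u_2$ by $|T|\,\mathbb P(|z_{j1}|>u_2)=sL/K$ for $j\in T$. Then $u_2=u_s+o(1)$ and $u_2>u_0$. By Chebyshev's inequality,
$$F(u_2)=(1+o_p(1))\,sL/K\gg s.$$
So (13) forces $\widehat u>u_2$ whp.

By Lemma D.3(1), $\mathbb P(|z_j|>u)\le e^{-Lu^2/K}\,\mathbb P(|z_{j1}|>u)$ for $j\in T$. The expected number of $j\in T$ with $|z_j|\ge(1-\delta)u_2$ is therefore at most
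$$Cs(L/K)e^{-cL/K}=o(s).$$

**False negatives.** Let $S_+=\{j:|a_j|>u_1+\zeta\}$. If $j\in S_+$ is missed in fold $k$ at level $u_1$, then $|z_{jk}-a_j|\ge c_\zeta|a_j|$. By (7), $S_+$ contributes $o_p(s)$ to $W(u_1)$. The supports are nested, so (13) shows that $S_+$ also contributes $o_p(s)$ to $W(\widehat u)$.

By Lemma A.2, the regular features of $S_+$ that $\widehat\beta$ misses have $\sum a_j^2=o_p(s)$. Every missed feature has $a_j^2\le CK$, by Lemma A.1(d), and only $o_p(s/K)$ signals are irregular. Consequently,
$$\sum_{j\in S\setminus\mathcal A(\widehat u)}a_j^2\le s(u_s+2\zeta)^2+o_p(s).$$
Lemma A.1(c) and (7) now give $\|\beta(\widehat u)-a\|^2\le s(u_s+2\zeta)^2+o_p(s)$. Let $\zeta\downarrow0$.

**Exactness.** Take $|a_j|=(1-\gamma)u_s$ on $S$. Since $\widehat u\ge u_s-o(1)$ whp, (7) shows that all but $o_p(s)$ signals are missed. ∎

### B.3 Proof of Theorem 4.5

Here $K\to\infty$, and $\eta=\sqrt{K/L}$ is bounded away from zero. Lemma A.1 still applies, and $\max_{j,k}|d_{jk}|=o_p(1)$. Moreover, $\min_{j\in S,k}|z_{jk}|\ge1+c$ and $\min_S|z_j|\ge1+c$ whp. By (5), for $j\in T$,
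$$\omega_{jk}=(z_j+d_{jk})\{-z_j+(2K-1)d_{jk}\}=-z_j^2+(2K-2)z_jd_{jk}+(2K-1)d_{jk}^2.\tag{14}$$
For $j\in S$, the cost is the negative of this expression.

**Step I. An isolated spurious feature.** Define $b_p$ by $|T|\,\mathbb P(|z_j|>b_p)=1$ for $j\in T$, so that $b_p\to1$. Put $Y_j=L(|z_j|-b_p)$ for $j\in T$. By Lemma D.3,
$$|T|\,\mathbb P(Y_j>r)\to e^{-2r}\quad(r\text{ fixed}),\qquad|T|\,\mathbb P(Y_j\ge-r)\le e^{3r}\quad(r\ge0).$$
The $Y_j$ are independent. They therefore converge to a Poisson process with mean $e^{-2r}$ on $(r,\infty)$.

Let $j^+$ index the largest $Y_j$. For constants $M,R>0$, define
$$\mathcal G=\{|Y_{j^+}|\le R,\ \text{ and }\ Y_{j^+}-Y_j\ge2M\text{ for all other }j\in T\}.$$
Put $u_1=|z_{j^+}|-M/L$, which exceeds $u_0$ whp.

Let $r_j=\max(M,-R-M-Y_j)$. Call a pair $(j,k)$ with $j\in T$ *exceptional* if $L|d_{jk}|\ge r_j/2$. On $\mathcal G$, Lemma A.1(a) gives two facts about pairs that are not exceptional.

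- If $j=j^+$, then $j$ is selected in fold $k$ at level $u_1$.
- If $j\ne j^+$, then $j$ is not selected in fold $k$ at any level $u\ge u_1$.

**Step II. The exceptional pairs.** Put
$$Z=\frac1K\sum_{\text{exceptional }(j,k)}(1+|\omega_{jk}|).$$
Condition on $(z_j)_j$ in $\mathcal G$. By (5) and (14), $1+|\omega_{jk}|$ has $L^2$ norm at most $C(1+\eta)$. The pair is exceptional with probability at most $2e^{-\eta^2r_j^2/8}$. Apply the Cauchy–Schwarz inequality, and group the features according to $r_j\in[M+i,M+i+1)$. This gives
$$\mathbb E[Z\mathbf 1_{\mathcal G}]\le B(M,R,\eta):=C(1+\eta)\sum_{i\ge0}e^{3(R+2M+i+1)}\,e^{-\eta^2(M+i)^2/16}.$$

**Step III. Comparison.** Work on $\mathcal G\cap\{Z\le1/10\}$. No fold misses a signal at $u_1$. Since $\sum_kd_{j^+k}=0$, formula (14) gives
$$\frac1K\sum_k\omega_{j^+k}=-z_{j^+}^2+O_p(1/L)=-1+o_p(1).$$
By Lemma A.1(b),
$$V(u_1)\le-1+2Z+o_p(1)\le-0.8+o_p(1).$$

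Now let $u\ge u_0$ be any level with $\mathcal A(u)=S$. Then $(1+\delta)u\ge|z_{j^+}|$, so $u\ge u_1$. Also $(1-\delta)u\le|z_j|$ for all $j\in S$. There are three kinds of errors at level $u$.

- A signal $j$ missed in fold $k$ has $\operatorname{sign}(z_j)d_{jk}\le3\delta|z_j|$. Since $K\delta\to0$, its cost is at least $z_j^2/2$. This exceeds its remainder in Lemma A.1(b).
- A fold that selects $j^+$ has $\operatorname{sign}(z_{j^+})d_{j^+k}\ge-3\delta$, so its cost is at least $-1-o_p(1)$. This inequality on $d_{j^+k}$ holds for a fraction $1/2+o_p(1)$ of the folds.
- Every other error is an exceptional pair.

Uniformly over such $u$, it follows that
$$V(u)\ge-\tfrac12-2Z-o_p(1)\ge-0.7-o_p(1).$$
No such level minimizes $V$. By Markov's inequality,
$$\mathbb P(\operatorname{supp}\widehat\beta\ne S)\ge\mathbb P(\mathcal G)-10B(M,R,\eta)-o(1).$$

**Step IV. Choice of constants.** Suppose $\eta\ge\eta_0>0$, and take $R=3M$. The event $\mathcal G$ occurs if exactly one $Y_j$ is positive and it lies in $(2M,3M]$. Hence
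$$\liminf\mathbb P(\mathcal G)\ge e^{-1}(e^{-4M}-e^{-6M}).$$
As $M\to\infty$, we have $\sup_{\eta\ge\eta_0}B(M,3M,\eta)=o(e^{-4M})$. A large fixed $M$ proves the first claim.

If $\eta\to\infty$, then $B\to0$ for all fixed $M$ and $R$. Taking $M$ small and $R$ large makes $\lim\mathbb P(\mathcal G)$ arbitrarily close to one. ∎

## C Technical Lemmas

For a row set $I$ of size $N$, put
$$G=\widetilde X_I^\top\widetilde X_I/N,\qquad\xi=\widetilde X_I^\top(\widetilde y_I-\widetilde X_I\beta^*)/N.$$
Also define $\|v\|_\Psi^2=\|v\|^2+\|\Psi^\top v\|^2/n$.

### C.1 The Trimmed Design

This subsection uses the original units.

**Lemma C.1.** *Fix $D>0$, and let $I$ be a union of folds. Each of the following holds with probability at least $1-p^{-D}$ for large $n$.*

1. *$\|G-I_p\|_{\max}\lesssim\sqrt{L/N}+(mL+h)/N$ and $\|\xi-E_I^\top e_I/N\|_\infty\lesssim\sqrt{L(mL+h)}/N$.*
2. *If $N\ge n/2$, then $v^\top Gv\lesssim L\|v\|_\Psi^2$ for all $v$ with at most $2n$ nonzero entries.*
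3. *For a fixed $v$, we have $v^\top Gv\gtrsim\|v\|_\Psi^2$ and $|v^\top\xi|\lesssim(L\,v^\top Gv/N)^{1/2}$.*

*Proof.* Drop the subscript $I$. Lemma D.2 gives $\|E\|\lesssim\sqrt p$ and $\|U\|\lesssim\sqrt N$. Since $m\ge q$, Weyl's inequality gives $\|\widetilde X\|\le\|E\|$. The identity $PU\Psi^\top=\widetilde X-PE$ and the lower bound on $\lambda_q(\Psi)$ then imply $\|PU\|\lesssim1$.

Let $\Pi$ project onto the top $m$ left singular vectors of $X$. Let $A$ be either $\Pi$ or $(P^2U)^\top$. Then $A$ has rank at most $m$, has bounded norm, and is a function of $(U,XX^\top)$.

We now use rotational invariance, in the spirit of Jia & Rohe (2015). Let $O$ be orthogonal and fix the column space of $\Psi$ pointwise. Replacing $E$ by $EO$ preserves the law of $(U,E)$ and leaves $(U,XX^\top)$ unchanged. So, for a fixed unit vector $v$ orthogonal to that space, $AEv$ has the law of $AE\theta$. Here $\theta$ is an independent uniform unit vector in a space of dimension $p-q\ge p/2$. It follows that
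$$\|AEv\|^2\lesssim\|AE\|_F^2\,L/p\lesssim mL.$$
The component of a general $v$ in the column space of $\Psi$ has norm at most $C_0\|\Psi^\top v\|/\sqrt p$. Thus, for any fixed $v$ and with arbitrarily high polynomial probability,
$$\|AEv\|\lesssim\sqrt{mL}\,\|v\|+\|\Psi^\top v\|.\tag{$*$}$$

For part 1, apply $(*)$ to the coordinate vectors. We have
$$\widetilde X_i^\top\widetilde X_j-E_i^\top E_j=-E_i^\top(\mathrm{Id}-P^2)E_j+\Psi_{i,\cdot}(P^2U)^\top E_j+\Psi_{j,\cdot}(P^2U)^\top E_i+\Psi_{i,\cdot}U^\top P^2U\Psi_{j,\cdot}^\top.$$
Since $0\preceq\mathrm{Id}-P^2\preceq\Pi$, each term is $O(mL+h)$. Bernstein's inequality controls $E_i^\top E_j/N$. Similarly,
$$N\xi_j-E_j^\top e=\{\Psi_{j,\cdot}(P^2U)^\top-E_j^\top(\mathrm{Id}-P^2)\}\,e+\{E_j^\top P^2U+\Psi_{j,\cdot}U^\top P^2U\}\,\phi.$$
Both vectors in braces have norm $O(\sqrt{mL+h})$, and they are independent of $e$. A Gaussian tail bound completes part 1.

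For part 2, use $\|\widetilde Xv\|\le\|Ev\|+C\|\Psi^\top v\|$. By Lemma D.2 and a union bound, every submatrix of $E$ with at most $2n$ columns has norm $O(\sqrt{nL})$.

For part 3, note that $\lambda_1(X)\lesssim\sqrt{Np}$. Also $\lambda_{m+1}(X)\ge\lambda_{m+q+1}(E)\gtrsim\sqrt p$, by Lemma D.2 applied to $m+q+1$ rows of $E$. Hence
$$\|\widetilde Xv\|\ge\frac{\lambda_{m+1}(X)}{\lambda_1(X)}\,\|Xv\|\gtrsim\frac{\|Xv\|}{\sqrt N}\gtrsim\|\Psi^\top v\|.$$
By $(*)$, we also have
$$\|\widetilde Xv\|\ge\|Ev\|-\|\Pi Ev\|-C\|\Psi^\top v\|\ge c\sqrt N\|v\|-C\|\Psi^\top v\|.$$
Together these give the lower bound. Finally, $Nv^\top\xi=(\widetilde Xv)^\top(PU\phi+Pe)$. This is $O(\sqrt L\,\|\widetilde Xv\|)$, by a Gaussian tail bound conditional on $(U,E)$. ∎

### C.2 Proof of Lemma A.1

Return to units of $\lambda_0$, so that the time is $t=1/u$. Put $\varrho=n^{-\epsilon/3}$, and note that $\varrho\,n^{o(1)}=o(\delta)$.

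Fix a training set or the full sample. Denote its Gram matrix, noise vector and loss by $G,\xi,\ell$, and its Gaussian scores by $z$. For a training set, let $G',\xi',\ell',x$ be the corresponding quantities of its held-out fold. Define
$$J=S\cup\{j:|z_j|>(1-\delta)u_0\}.$$
Since $\delta L\to0$, Chernoff's bound gives $|J|\le3N_0$. Lemma C.1(1), Assumption 3.1 and concentration of $\|e_{I_k}\|$ give
$$|J|\,\|G-I_p\|_{\max}\le\varrho,\quad|J|\,\|G'-I_p\|_{\max}\le\varrho,\quad\|a+\xi-z\|_\infty\le\varrho,\quad\|a+\xi'-x\|_\infty\le\varrho.$$
Whp these bounds hold for all $K+1$ row sets at once.

**Step I. The path above $u_0$.** We use the primal–dual witness argument of Wainwright (2009). For $u\ge(1-\delta/2)u_0$, let $b=b(u)$ minimize $\ell/2+u\|\cdot\|_1$ over vectors supported on $J$. Its optimality conditions give $\|b-a\|_\infty\le Cu$. Hence, in every coordinate,
$$-\tfrac12\nabla\ell(b)=\xi-G(b-a)=z-b+O(\varrho u).$$
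Outside $J$, this is strictly smaller than $u$ in absolute value. So $b$ is the unique unrestricted Lasso solution. Its coordinates are the soft thresholds of $z_j+O(\varrho u)$ at $u$, which gives the inclusions in (a).

Let $\mathcal A=\operatorname{supp}b$. The least squares fit on $\mathcal A$ is
$$\beta_{\mathcal A}=b_{\mathcal A}+u\,G_{\mathcal A\mathcal A}^{-1}\operatorname{sign}(b_{\mathcal A})=z_{\mathcal A}+O(\varrho u).$$
It has the same signs as $b_{\mathcal A}$, because $G_{\mathcal A\mathcal A}^{-1}\operatorname{sign}(b_{\mathcal A})=\operatorname{sign}(b_{\mathcal A})+O(\varrho)$.

The function $B_t=t\,b(1/t)$ is continuous and piecewise linear. On each piece, its derivative is this least squares fit. The derivative has the signs of $B_t$, so no coordinate returns to zero and the supports are nested.

The Lasso subgradient is $\rho_t=t(Ga+\xi)-GB_t$, and it is also a subgradient at $\dot B_t$. Thus $(\rho_t,\dot B_t)$ solves (3). The solution is unique, because $\rho_t$ is unique, $|\rho_{t,j}|<1$ outside $J$, and $G_{JJ}$ is invertible. This proves (a) for both paths. Related identities between variational and inverse scale space paths appear in Burger et al. (2016).

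**Step II. The loss formula.** Let $\beta$ be the path at a level $u\ge u_0$, with support $\mathcal A$. Put $\Delta=\beta-\beta^{\rm or}$ and $\mathcal E=\mathcal A\triangle S$. The oracle satisfies
$$\beta_S^{\rm or}=a_S+G_{SS}^{-1}\xi_S=z_S+O(\varrho).$$
So $\Delta_j=-z_j+O(\varrho)$ on $S\setminus\mathcal A$. False positives occur only when $u\le3$, so $\Delta_j=z_j+O(\varrho)$ on $\mathcal A\setminus S$.

On $\mathcal A\cap S$ both gradients vanish, so $(G\Delta)_j=0$ there. It follows that
$$\|\Delta_{\mathcal A\cap S}\|_r\le2\varrho\,\|\Delta_{\mathcal E}\|_r\qquad(r=1,2).$$
This proves (c). For a training set,
$$\ell'(\beta)-\ell'(\beta^{\rm or})=\Delta^\top G'\Delta-2\Delta^\top w,\qquad w=\xi'-G'(\beta^{\rm or}-a).$$
Here $w_j=x_j+O(\varrho)$ on $T$ and $w_j=x_j-z_j+O(\varrho)$ on $S$, so $\|w\|_\infty\lesssim\sqrt K$. Also $\Delta^\top G'\Delta=(1+O(\varrho))\|\Delta\|^2$. Substituting these estimates gives (b).

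**Step III. The late path is never chosen.** Below $u_0$, features may leave the path and the description in Step I is unavailable. We use monotonicity of the training loss instead.

In each training set, whp at least $cN_0$ features of $T$ have $|z_j|>u_0+1/L$. By Step I,
$$\ell(a)-\ell(b(u_0))\ge\sum_{j\in T}(z_j^2-u_0^2)_+-C(s+\varrho N_0)\gtrsim N_0/L.$$
By Lemma D.1, every later point $\beta$ of either path has $\ell(\beta)\le\ell(b(u_0))$. Therefore
$$\ell(a)-\ell(\beta)\gtrsim N_0/L.\tag{15}$$

Put $v=\beta-a$. The vector $\xi-Gv$ vanishes on $\operatorname{supp}\beta$, and $v$ vanishes outside $S\cup\operatorname{supp}\beta$. By Lemma C.1(2),
$$\begin{aligned}\ell(a)-\ell(\beta)&=v^\top Gv+2v^\top(\xi-Gv)\\&\le v^\top Gv+C\|v\|\big\{\sqrt s+(v^\top Gv)^{1/2}\big\}\lesssim s+L\|v\|_\Psi^2.\end{aligned}$$
Together with (15), this gives $\|v\|_\Psi^2\gtrsim N_0/L^2$.

The vector $v$ is independent of the held-out fold. Apply Lemma C.1(3), with a union bound over the folds and the grid. We obtain
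$$\ell'(\beta)-\ell'(a)\ge\tfrac12v^\top G'v-CK\gtrsim N_0/L^2.$$
Since $\ell'(\beta^{\rm or})-\ell'(a)\lesssim s\sqrt K$, every grid level $u<u_0$ has $V(u)\ge sn^{\epsilon/10}$. At level $3$ there are no false positives, and (b) gives $V(3)\lesssim s\sqrt K$. Hence $\widehat u\ge u_0$.

**Step IV. The early path is never chosen.** Let $\beta$ be a training path at level $u_*=C_1\sqrt K$, where $C_1$ is a large constant. Let $\beta+\Delta$ be the same path at a higher level, and let $\mathcal D$ be the set of features dropped between the two levels.

Then $|\Delta_j|\ge u_*/2$ on $\mathcal D$. As in Step II, $\|\Delta\|_1\le2\|\Delta_{\mathcal D}\|_1$. On $\operatorname{supp}\beta$, the vector $\xi'-G'(\beta-a)$ has entries at most $C\sqrt K$ in absolute value, with $C$ independent of $C_1$. Thus
$$\ell'(\beta+\Delta)-\ell'(\beta)\ge(u_*/4-C\sqrt K)\,\|\Delta_{\mathcal D}\|_1\ge0.$$
Ties in (4) go to the lowest level, so $\widehat u\le u_*$. This proves (d). ∎

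## D Supporting Results from the Literature

**Lemma D.1 (Paths).**

1. *(Burger et al., 2013; Osher et al., 2016.) System (3) has a solution with $\beta_t$ right continuous and piecewise constant, and $\rho_t$ is unique. The vector $\beta_t$ minimizes $\ell_I$ subject to $\rho_t\in\partial\|\beta\|_1$, so $\nabla\ell_I(\beta_t)$ vanishes on its support. The loss $\ell_I(\beta_t)$ is nonincreasing in $t$.*
2. *(See Tibshirani, 2013.) The Lasso has a solution with at most $|I|$ nonzero entries, and its loss is nondecreasing in the penalty. If the Gram matrix is invertible, its path is unique, continuous and piecewise linear in the penalty.*

**Lemma D.2 (Davidson & Szarek, 2001).** *Let $A$ be an $N_1\times N_2$ standard Gaussian matrix with $N_1\ge N_2$. With probability at least $1-2e^{-r^2/2}$, all its singular values lie within $\sqrt{N_2}+r$ of $\sqrt{N_1}$.*

**Lemma D.3 (Gaussian tails).** *The standard normal tail function $\bar\Phi$ satisfies the following.*

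1. *$\bar\Phi(x+r)\le e^{-xr-r^2/2}\,\bar\Phi(x)$ for $x,r\ge0$.*
2. *$\bar\Phi(x-r)\le e^{(x+1/x)r}\,\bar\Phi(x)$ for $x>0$ and $r\ge0$.*
3. *$\bar\Phi(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ as $x\to\infty$.*
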